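\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{What Normalized Gradients Can and Cannot Do\\ on Planted Barren Plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a barren plateau, the gradient of a variational quantum algorithm (VQA) is exponentially small.
Normalized gradient descent (NGD) ignores the size of the gradient, which raises the question whether the plateau is only a problem of precision.
We answer this question for planted $n$-qubit problems, where an unknown parameter maps the input to a low-energy state in which $\ell\gg\log n$ qubits are Haar random.
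First, suppose that the planted circuit forms an accurate unitary 4-design.
Then, with high probability, every optimizer that reads $2^{c\ell}$ digits of energies and their derivatives stays on the plateau, where $c>0$ is a constant.
The optimizer may use its entire history and unlimited computation.
For $\ell$ proportional to $n$, this gives an exponential lower bound on the number of iterations even when the gradient error is doubly exponentially small.
The statement is false for 3-designs.
Second, for random Pauli rotation circuits with a global cost, a Gaussian warm start and $\log n\ll\ell\ll n$, we find a sharp threshold at initial distance $2\sqrt{n\ln2}$.
Below it, NGD with accurate gradients succeeds in polynomially many steps.
Above it, no optimizer that reads polynomially many digits succeeds.
\end{abstract}

\section{Introduction}
A variational quantum algorithm (VQA) tunes the parameters of a quantum circuit with a classical optimizer, in order to minimize an energy.
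Its best-known obstacle is the barren plateau: in a sufficiently random circuit, the gradient is exponentially small in the number $n$ of qubits \cite{mcclean}.
Good parameters, if they exist, lie in a narrow gorge \cite{cerezo,gorge}.

A small gradient still has a direction.
Normalized gradient descent (NGD) uses only this direction, and it converges on quasi-convex landscapes however flat they are \cite{hazan}.
Suzuki, Yano, Raymond and Yamamoto \cite{suzuki} proposed NGD as a remedy for vanishing gradients in VQAs, together with a \emph{historical NGD} that combines several past directions.
In their statevector simulations, both methods descend a narrow gorge on which ordinary gradient descent (GD) stalls.
On hardware an accurate direction may cost exponentially many shots.
But suppose that it were free. Would normalization and history then overcome the plateau?

The lower bounds that we know of do not decide this.
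The shot-noise argument of \cite{arrasmith} and the statistical-query arguments of \cite{anschuetz,nietner} rely on errors large enough to mask the typical variation of the energy.
Results on poor local minima \cite{anschuetz} do not need noise, but they do not constrain an optimizer that can jump or fit a model to its history.
Work on warm starts \cite{puig,mhiri} identifies regions in which the variation is \emph{not} exponentially small.
Precision can also change the answer: in classical learning, GD with sufficiently precise gradients escapes statistical-query bounds \cite{abbe}.

We study the question for planted problems.
The input state is the image, under an inverse circuit with unknown parameters, of a random state in a low-energy subspace of dimension $2^\ell$.
The optimizer learns about the input only through digits of expectation values. We obtain two results.

The first is a lower bound that survives extreme precision (Theorem~\ref{thm:main} and Corollary~\ref{cor:design}).
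Suppose that the planted circuit forms an accurate 4-design, as deep random brickwork circuits do, and that $\ell$ is at least a large multiple of $\log n$.
Then leaving the plateau requires $2^{\Omega(\ell)}$ digits in total.
This holds for every Hamiltonian, and for NGD, historical NGD, ADAM and second-order methods alike.
The usual barren plateau condition is not enough for this conclusion, since we give a 3-design whose plateau is defeated by $O(n)$ exact sign tests.

The second result locates the point at which normalization stops helping (Theorem~\ref{thm:threshold}).
It concerns random Pauli rotation circuits with a global cost, a Gaussian warm start and $\log n\ll\ell\ll n$.
Write the initial distance to the planted parameter as $2\sqrt{\alpha n\ln2}$.
For $0<\alpha<1$, GD with a polynomially bounded learning rate needs exponentially many steps, while NGD needs polynomially many.
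For $\alpha>1$, every optimizer needs superpolynomially many digits.
In this model plain NGD therefore has the largest possible range, and history does not extend it.

Section~\ref{sec:prelim} describes the optimizers and the problem.
Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:cases} treats three families of circuits.
Section~\ref{sec:conclusion} states the limits of the results.

\section{Preliminaries}\label{sec:prelim}
We write $D=2^n$.
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.
A standard complex Gaussian vector $\xi$ has $\E\xi\xi^\dagger=I$.

\subsection{Normalized Gradient Descent}
Given a circuit $U(\theta)$ with $\theta\in\R^m$, a Hamiltonian $H$ and a unit input vector $v\in\C^D$, the objective is
\begin{equation}\label{eq:f}
f(\theta)=v^\dagger U(\theta)^\dagger HU(\theta)v .
\end{equation}
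GD takes the step $-\eta\nabla f(\theta_t)$, and NGD takes the step
\begin{equation*}
\theta_{t+1}-\theta_t=-\eta\hat g_t,\qquad \hat g_t=\nabla f(\theta_t)/\|\nabla f(\theta_t)\| .
\end{equation*}
Historical NGD \cite{suzuki} moves along a combination of several vectors $\hat g_t$, with coefficients computed from their inner products.

\subsection{Sign Queries}
The following model contains these methods at any finite precision.

\begin{definition}
A \emph{sign query} specifies a Hermitian matrix $M$ and is told, without error, whether $v^\dagger Mv>0$.
An \emph{optimizer} is an adaptive, possibly randomized, algorithm that accesses $v$ through sign queries and outputs a parameter $\hat\theta$.
Its memory and computation are unlimited.
\end{definition}

The energy and all its partial derivatives have the form $v^\dagger Mv$.
Bisection with the matrices $M-tI$ finds such a number within $2^{-b}\|M\|$ using $b$ sign queries.
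The normalized gradient can be found within $2^{-b}$ using $O(m(b+\log m))$ sign queries, \emph{however small the gradient is}.
To do so, find the component of largest modulus by comparisons, and then bisect the ratios of the other components to it.
Thus the number of sign queries measures the total number of digits read.

\subsection{Planted Problems}
Fix a projector $\Pi_0$ of rank $r$, whose range should be thought of as a space of low-energy states.
Draw $\theta^*$ from a given distribution, and independently draw a uniform unit vector $\chi$ from the range of $\Pi_0$.
The \emph{planted problem} is \eqref{eq:f} with
\begin{equation*}
v=U(\theta^*)^\dagger\chi .
\end{equation*}
Hence $f(\theta^*)=\chi^\dagger H\chi$ is low, while the energy of the plateau is $\tr H/D$.
The optimizer knows everything except $\theta^*$ and $\chi$.

The input is uniform in the range of the random projector $\Pi=U(\theta^*)^\dagger\Pi_0U(\theta^*)$. Put $\Sigma=(D/r)\Pi$.
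Call a matrix $A$ \emph{small} if $\|A\|_F\le1$ and $|\tr A|\le1$.
Products and adjoints of small matrices are small.
For a permutation $\pi$ of $\{1,\dots,p\}$, let $\tr_\pi(X_1,\dots,X_p)$ be the product, over the cycles $(i_1\cdots i_j)$ of $\pi$, of $\tr(X_{i_1}\cdots X_{i_j})$.

\begin{definition}\label{def:hidden}
The planted problem is \emph{$\mu$-hidden} if $\mu\ge1/r$ and
\begin{equation*}
\big|\E\tr_\pi(\Sigma A_1,\dots,\Sigma A_p)-\tr_\pi(A_1,\dots,A_p)\big|\le\mu
\end{equation*}
for all $p\le4$, all $\pi$ and all small $A_1,\dots,A_p$.
\end{definition}

\section{A Lower Bound for Optimizers with History}\label{sec:lower}
We show that sign queries cannot distinguish the input of a hidden problem from a Haar random state.
Definition~\ref{def:hidden} controls only four moments, to accuracy $\mu$, whereas $N$ queries can resolve the far smaller scale $2^{-N}$.
An ordinary central limit theorem is therefore too coarse.
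We need to compare probability densities with a small \emph{relative} error.

We first prove two lemmas on quadratic forms.
We then treat a single sequence of answers, and finally an adaptive optimizer.
Throughout this section $N$ is larger than an absolute constant, implied constants are absolute, and $\sigma=2^{-20N}$.

\subsection{Quadratic Forms in a Gaussian Vector}
The first lemma is a local limit theorem, proved by the classical method of exponential tilting.

\begin{lemma}\label{lem:clt}
Let $d\le N+1$, and let $Y\in\R^d$ satisfy
\begin{equation*}
\lambda\cdot Y=\xi^\dagger A_\lambda\xi-\tr A_\lambda+2\re a_\lambda^\dagger\xi+\lambda\cdot Z
\end{equation*}
for all $\lambda\in\R^d$.
Here the Hermitian matrix $A_\lambda$ and the vector $a_\lambda$ are linear in $\lambda$, the vector $\xi$ is standard complex Gaussian, and $Z$ is an independent centered Gaussian with covariance $C_Z\succeq2^{-N^2}I$.
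Suppose that $Y$ has covariance $I$ and $\|A_\lambda\|\le N^{-7}\|\lambda\|$.
Then for $\|y\|\le2N^2$ the density of $Y$ at $y$ is
\begin{equation*}
(1+O(1/N))\,(2\pi)^{-d/2}e^{-\|y\|^2/2}.
\end{equation*}
\end{lemma}
\begin{proof}
The covariance condition says that
$\|A_\lambda\|_F^2+2\|a_\lambda\|^2+\lambda^{\rm T}C_Z\lambda=\|\lambda\|^2$.
Extend $A$ and $a$ linearly to $z\in\C^d$, and let $G(z)=\E e^{z\cdot Y}$.
For $\|z\|\le3N^2$, Gaussian integration gives
\begin{align}
\log G(z)&=\sum_{j\ge2}\frac{\tr A_z^j}{j}+\sum_{j\ge0}a_{\bar z}^\dagger A_z^ja_z+\frac{z^{\rm T}C_Zz}{2}\nonumber\\
&=z^{\rm T}z/2+O(N^{-7}\|z\|^3).\label{eq:mgf}
\end{align}
By Fourier inversion for the law tilted by $e^{y\cdot Y}$, the density at $y$ equals
\begin{equation*}
(2\pi)^{-d}\int_{\R^d}G(y+i\lambda)e^{-(y+i\lambda)\cdot y}\,d\lambda .
\end{equation*}
For $\|\lambda\|\le N^2$, Eq.~\eqref{eq:mgf} shows that the integrand is
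$(1+O(1/N))e^{-\|y\|^2/2-\|\lambda\|^2/2}$. This region gives the claimed value.

Elsewhere the integrand has modulus at most $2e^{-\|y\|^2/2}|\phi(\lambda)|$, where $\phi$ is the characteristic function of $Y$ under the tilted law.
Under that law, $\xi$ has covariance $T=(I-A_y)^{-1}$ and mean $Ta_y$, and $Z$ is only shifted.
After standardizing $\xi$, the coefficients become
\begin{equation*}
A'=T^{1/2}A_\lambda T^{1/2},\qquad a'=T^{1/2}(a_\lambda+A_\lambda Ta_y).
\end{equation*}
Thus $\|A'\|\le2N^{-7}\|\lambda\|$, and the variance of $\lambda\cdot Y$ remains at least $\|\lambda\|^2/2$.
In an eigenbasis of $A'$, with eigenvalues $\nu_j$,
\begin{equation*}
-2\log|\phi|=\sum_j\Big[\log(1+\nu_j^2)+\frac{2|a'_j|^2}{1+\nu_j^2}\Big]+\lambda^{\rm T}C_Z\lambda .
\end{equation*}
Using $\log(1+t)\ge t/(1+t)$, we obtain
\begin{equation*}
|\phi|\le e^{-\min(\|\lambda\|^2,N^{14})/20},\qquad
|\phi|\le e^{-2^{-N^2}\|\lambda\|^2/2}.
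\end{equation*}
Use the first bound for $N^2<\|\lambda\|\le N^7$, and the geometric mean of the two for larger $\lambda$.
The integral of $|\phi|$ over these regions is at most
$e^{-N^4/40+O(N)}+e^{-N^{14}/40+O(N^3)}$, which is negligible.
\end{proof}

An optimizer can choose matrices that violate the operator norm condition of Lemma~\ref{lem:clt}.
The next lemma confines all such violations to a subspace of small dimension.
Removing large eigendirections before applying a limit theorem is an idea from the study of polynomial threshold functions \cite{dds}.

For a subspace $R\subset\C^D$, let $Q$ be the projector onto $R^\perp$.
Given Hermitian matrices $M_1,\dots,M_N$, define
\begin{equation*}
B_t=QM_tQ-\frac{\tr(QM_t)}{\tr Q}\,Q .
\end{equation*}
For $\lambda\in\R^N$ write $M_\lambda=\sum_t\lambda_tM_t$, $B_\lambda=\sum_t\lambda_tB_t$ and
$\|\lambda\|_R^2=\|B_\lambda\|_F^2+\sigma^2\|\lambda\|^2$.

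\begin{lemma}\label{lem:reg}
If $\|M_t\|_F\le1$ for all $t$ and $D>N^{41}$, there is a subspace $R$ of dimension $k\le41N^{40}$ such that $\|B_\lambda\|\le N^{-19}\|\lambda\|_R$ for all $\lambda$.
\end{lemma}
\begin{proof}
Start with $R=\{0\}$.
While some $\lambda$ violates the inequality, add to $R$ an eigenvector of $B_\lambda$ whose eigenvalue has the largest modulus.

The matrix $B_\lambda$ is the orthogonal projection of $M_\lambda$ onto the traceless matrices supported on $R^\perp$.
Enlarging $R$ therefore does not increase the quadratic form $\|\cdot\|_R^2$ in any direction.
At the violating $\lambda$, it lowers the form by at least $\|B_\lambda\|^2>N^{-38}\|\lambda\|_R^2$.
Hence the determinant of the form is multiplied by at most $1-N^{-38}$.
This determinant always lies between $\sigma^{2N}$ and $2^N$, so there are at most $41N^{40}$ steps.
\end{proof}

\subsection{One Sequence of Answers}
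We write $\Pr_{\rm pl}$ for the law of the planted input, averaged over $\theta^*$, and $\Pr_{\rm Haar}$ for the uniform law on the unit sphere of $\C^D$.

\begin{lemma}\label{lem:leaf}
Suppose that the problem is $\mu$-hidden, $N\ge n$ and $\mu\le N^{-200}$.
For nonzero Hermitian $M_1,\dots,M_N$, let
$\mathcal L=\{v:v^\dagger M_tv>0\text{ for all }t\}$. Then
\begin{equation*}
\Pr\nolimits_{\rm pl}(\mathcal L)\ge(1-O(1/N))\Pr\nolimits_{\rm Haar}(\mathcal L)-O(4^{-N}).
\end{equation*}
\end{lemma}
\begin{proof}
Normalize $\|M_t\|_F=1$ and take $R$ from Lemma~\ref{lem:reg}.
Put $\gamma=N^{-50}$ and $K=2k+N^2\le N^{41}$. Note that $r^{-1/2}\le\gamma$.

Choose a $D\times r$ matrix $V$ with $VV^\dagger=\Sigma$, so that $V^\dagger V=(D/r)I$.
Since $\mathcal L$ is a cone, we may take $v=V\xi$ with $\xi$ standard complex Gaussian.
The Haar case is $V=I$ and $r=D$.
For vectors $a$ and matrices $B$, write $\tilde a=V^\dagger a$ and $\tilde B=V^\dagger BV$.

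\emph{Step 1: most $V$ are good.}
Let $\mathcal A=R+\sum_tM_tR$, which has dimension at most $N^{42}$.
Call $V$ \emph{good} if the following hold for all $\lambda$, with $B=B_\lambda$:
\begin{itemize}
\item[(a)] $|\tilde a^\dagger\tilde a'-a^\dagger a'|\le\gamma\|a\|\|a'\|$ for $a,a'\in\mathcal A$;
\item[(b)] $|\tr\tilde B|\le\gamma\|B\|_F$ and $\big|\|\tilde B\|_F^2-\|B\|_F^2\big|\le\gamma\|B\|_F^2$;
\item[(c)] $\|\tilde B\tilde a\|\le\gamma\|B\|_F\|a\|$ for $a\in R$;
\item[(d)] $\|\tilde B\|\le N^{-8}\|\lambda\|_R$.
\end{itemize}
The matrix $V=I$ is good by construction.

For the planted $V$, expanding the square in Definition~\ref{def:hidden} shows that, for small $A$ and $A'$, both
$\tr(\Sigma A)-\tr A$ and $\tr(\Sigma A\Sigma A')-\tr(AA')$ have mean square at most $3\mu$.
If $\|B\|_F=1$ and $a\in R$ is a unit vector, then $Ba=0$, and so
\begin{equation*}
\E\|\tilde B\tilde a\|^2=\E\tr(\Sigma B\Sigma B\Sigma aa^\dagger)\le\mu .
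\end{equation*}
Sum these bounds over orthonormal bases of $\mathcal A$, of $R$ and of the real span of the $B_t$.
By Markov's inequality, (a)--(c) fail with probability $O(N^{84}\mu/\gamma^2)=O(1/N)$.

For (d), take a basis of $\R^N$ that is orthonormal for $\|\cdot\|_R$.
Each corresponding matrix $B$ is small and satisfies
\begin{equation*}
\E\|\tilde B\|^4\le\E\tr\big((\Sigma B)^4\big)\le\tr B^4+\mu\le2N^{-38}.
\end{equation*}
With probability $1-O(1/N)$, all $N$ of these matrices have $\|\tilde B\|\le N^{-9}$, which implies (d).
Hence $V$ is good with probability $1-O(1/N)$.

\emph{Step 2: all good $V$ give nearly the same density.}
Let $x\in R$ be the projection of $v$ onto $R$.
With independent standard real Gaussians $Z_0,\dots,Z_N$, define
\begin{align*}
Y_0&=(\|\xi\|^2-r)/\sqrt r+\sigma Z_0,\\
Y_t&=2\re(QM_tx)^\dagger v+v^\dagger B_tv+\sigma Z_t\qquad(1\le t\le N).
\end{align*}
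The noise is only a tool of the proof, and Step 3 removes it.
Define $\Gamma_x$ by
$\lambda^{\rm T}\Gamma_x\lambda=2\|QM_\lambda x\|^2+\|\lambda\|_R^2$,
and let $\mathcal T$ be the set of $(x,y_0,y)$ with
\begin{equation*}
\|x\|^2\le K,\qquad |y_0|\le\sigma,\qquad y^{\rm T}\Gamma_x^{-1}y\le N^4 .
\end{equation*}
Consider the reference law in which $x$ and $y_0$ are independent standard Gaussians, and $y$ is conditionally centered Gaussian with covariance $\Gamma_x$.
We claim that, for every good $V$, the density of $(x,Y_0,\dots,Y_N)$ on $\mathcal T$ is $1+O(1/N)$ times the reference density.

By (a), the covariance of $x$ is within $\gamma$ of the identity.
Its density therefore has the required form, with relative error $O(\gamma K)$.

Let $P'$ project onto $V^\dagger R$, and let $Q'=I-P'$.
Conditioning on $x$ fixes $u=P'\xi$, with $\|u\|\le2\sqrt K$, and leaves $Q'\xi$ standard Gaussian on the range of $Q'$.
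Fix $(\lambda_0,\lambda)$, and put $B=B_\lambda$ and $b=QM_\lambda x$.
As a polynomial in $Q'\xi$, the variable $\lambda_0Y_0+\sum_t\lambda_tY_t$ has quadratic and linear coefficients
\begin{equation*}
A=Q'(\tilde B+\lambda_0I/\sqrt r)Q',\qquad a=Q'(\tilde b+\tilde Bu),
\end{equation*}
and mean
\begin{equation*}
\tr(Q'\tilde B)+u^\dagger\tilde Bu+2\re\tilde b^\dagger u+\lambda_0(\|u\|^2-k)/\sqrt r .
\end{equation*}
Since $b\in\mathcal A$ and $b\perp R$, conditions (a) and (c) give
\begin{equation*}
\|P'\tilde b\|\le2\gamma\|b\|,\qquad\|\tilde BP'\|\le2\gamma\|B\|_F .
\end{equation*}
Let $\rho^2=\lambda_0^2+\lambda^{\rm T}\Gamma_x\lambda$.
These bounds, with (a), (b) and $\tr P'=k$, show that the mean is $O(\gamma K)\rho$ and the variance is $(1+O(\gamma K))\rho^2$.
By (d), $\|A\|\le2N^{-8}\rho$.
The added noise contributes at least a fraction $\sigma^2/O(NK)\ge2^{-N^2}$ of the variance.

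Lemma~\ref{lem:clt} thus applies after centering and whitening.
Replacing the exact mean and covariance by those of the reference law changes the Gaussian density on $\mathcal T$ by a factor $1+O(\gamma KN^4)=1+O(1/N)$.
This proves the claim.

\emph{Step 3: from densities to signs.}
Let $\mathcal E$ be the event $|Y_0|\le\sigma$. It is independent of the direction of $\xi$.
By Lemma~\ref{lem:clt} with $d=1$, its probability is $(1+O(1/N))2\sigma/\sqrt{2\pi}$, in both the planted and the Haar case.
Define
\begin{equation*}
h_t(x)=x^\dagger M_tx+\frac{\tr(QM_t)}{\tr Q}(D-\|x\|^2).
\end{equation*}
Then
\begin{equation*}
v^\dagger M_tv-h_t(x)-Y_t=\frac{\tr(QM_t)}{\tr Q}(\|v\|^2-D)-\sigma Z_t .
\end{equation*}
Given $\mathcal E$, all of $|Z_0|,\dots,|Z_N|$ are at most $N$, except with probability $8^{-N}$.
In that case $|\|v\|^2-D|\le2N\sigma D$. Since $D\le2^N$, it follows that
\begin{equation}\label{eq:approx}
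|v^\dagger M_tv-h_t(x)-Y_t|\le\omega:=2^{-18N}.
\end{equation}
Let $\mathcal L'$ be the subset of $\mathcal T$ on which $h_t(x)+y_t>\omega$ for all $t$. It does not depend on $V$.
For good $V$, Eq.~\eqref{eq:approx} and Step 2 give
\begin{align}
\Pr\nolimits_V(\mathcal L)&\ge\Pr\nolimits_V(\mathcal L'\mid\mathcal E)-8^{-N}\nonumber\\
&\ge(1-O(1/N))\Pr\nolimits_I(\mathcal L'\mid\mathcal E)-8^{-N}.\label{eq:sandwich}
\end{align}

It remains to bound the last probability, for which $V=I$.
We have $\Pr(\|x\|^2>K)\le e^{-N^2/2}$, because $\E e^{\|x\|^2/2}=2^k$.
By \eqref{eq:mgf}, each coordinate of $\Gamma_x^{-1/2}(Y_1,\dots,Y_N)$ exceeds $N^{3/2}$ in modulus with probability $O(e^{-N^{3/2}})$.
Hence $\mathcal T$ has probability at least $1-8^{-N}$ given $\mathcal E$.

Finally, $M_t$ has an eigenvalue of modulus at least $D^{-1/2}$, and the squared modulus of a standard complex Gaussian has density at most one.
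Therefore $\xi^\dagger M_t\xi$ has density at most $\sqrt D$.
The direction $\hat\xi$ is independent of $\|\xi\|$, and $\|\xi\|^2\le2D$ with probability at least $1/2$. Consequently
\begin{equation*}
\Pr\big(|\hat\xi^\dagger M_t\hat\xi|\le4\omega/D\big)\le32\omega\sqrt D\le8^{-N}.
\end{equation*}
Outside these exceptional events, $v\in\mathcal L$ implies $v^\dagger M_tv>2\omega$ for all $t$, and then \eqref{eq:approx} implies $\mathcal L'$.
So $\Pr_I(\mathcal L'\mid\mathcal E)\ge\Pr_{\rm Haar}(\mathcal L)-O(4^{-N})$.
Insert this in \eqref{eq:sandwich} and average over $V$.
\end{proof}

\subsection{Adaptive Optimizers}
The additive error in Lemma~\ref{lem:leaf} is small enough to be summed over all possible histories.

\begin{theorem}\label{thm:main}
Suppose that the planted problem is $\mu$-hidden, $N\ge n$ and $\mu\le N^{-200}$.
For every Hamiltonian $H$ and every optimizer that makes fewer than $N$ sign queries,
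\begin{equation}\label{eq:plateau}
f(\hat\theta)\ge\tr H/D-2^{-n/3}\|H\|
\end{equation}
with probability $1-O(1/N)$.
\end{theorem}
\begin{proof}
Fix the random bits of the optimizer.
Append one sign query that tests whether \eqref{eq:plateau} fails.
Delete queries of the zero matrix, and pad the algorithm so that it makes exactly $N$ queries.

Each of the at most $2^N$ answer sequences determines the matrices queried.
The inputs that produce the sequence contain a set $\mathcal L$ as in Lemma~\ref{lem:leaf}, and differ from it by a set of Haar measure zero.
Summing the lemma over all sequences shows that the laws of the answers under $\Pr_{\rm pl}$ and $\Pr_{\rm Haar}$ have total variation distance $O(1/N)$.

For Haar random $v$ and fixed $\theta$, L\'evy's lemma \cite{ledoux} gives
$\Pr(|f(\theta)-\tr H/D|>t\|H\|)\le2e^{-cDt^2}$ with an absolute $c>0$.
There are at most $2^N$ possible outputs, and $N\le D^{1/200}$.
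Taking $t=D^{-1/3}$, we see that \eqref{eq:plateau} fails with Haar probability $O(1/N)$.
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{Deep Circuits and Local Hamiltonians}
We first check Definition~\ref{def:hidden} for a Haar random circuit.

\begin{lemma}\label{lem:haar}
If $U(\theta^*)$ is Haar distributed, the planted problem is $O(1/r)$-hidden.
\end{lemma}
\begin{proof}
We may assume that $D$ is large.
By Schur--Weyl duality, $\E\Sigma^{\otimes p}=\sum_\tau c_\tau S_\tau$, where $S_\tau$ permutes the tensor factors.
Let $|\tau|$ be $p$ minus the number of cycles of $\tau$.
Taking the trace against $S_\pi^{-1}$ gives
$\sum_\tau D^{-|\pi^{-1}\tau|}c_\tau=r^{-|\pi|}$.
The matrix of this system is $I+O(1/D)$.
Hence $c_{\rm id}=1+O(1/r)$, and the other coefficients are $O(1/r)$.

In $\E\tr_\pi(\Sigma A_1,\dots,\Sigma A_p)$, the coefficient $c_{\rm id}$ multiplies $\tr_\pi(A_1,\dots,A_p)$.
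Every coefficient multiplies a product of traces of small matrices, which has modulus at most one.
\end{proof}

We call $U(\theta^*)$ an \emph{accurate 4-design} if the channel
$X\mapsto\E\,U(\theta^*)^{\dagger\otimes4}XU(\theta^*)^{\otimes4}$
is within $D^{-5}$ of its Haar counterpart in diamond norm.
Brickwork circuits of independent Haar random two-qubit gates have this property at depth $O(n)$ \cite{bhh}.

\begin{corollary}\label{cor:design}
There are absolute constants $c,C>0$ such that the following holds.
Let $U(\theta^*)$ be an accurate 4-design, and let $r=2^\ell$ with $\ell\ge C\log n$.
Every optimizer that makes at most $2^{c\ell}$ sign queries satisfies \eqref{eq:plateau} with probability $1-O(2^{-c\ell})$.
\end{corollary}
\begin{proof}
The trace norm of $\Sigma^{\otimes p}$ is at most $D^4$, and small matrices have operator norm at most one.
Replacing Haar measure by the design therefore changes the moments in Definition~\ref{def:hidden} by at most $1/D$.
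Apply Lemma~\ref{lem:haar} and Theorem~\ref{thm:main}.
\end{proof}

This applies to any local Hamiltonian in which the terms touching each qubit have total norm at most $g$.
Select $\ell$ qubits, and let $\psi$ be a ground state, on the other qubits, of the terms that avoid them.
Take $\Pi_0=I\otimes\psi\psi^\dagger$.
The omitted terms have norm at most $g\ell$, so $f(\theta^*)\le E_0+2g\ell$, where $E_0$ is the ground energy.

With $\ell=\varepsilon n$, the circuit can thus reach an energy density within $2g\varepsilon$ of the ground state.
Yet, for polynomial $m$, NGD and historical NGD remain on the plateau for $2^{\Omega(n)}$ iterations, even if every direction is computed to $2^{\Omega(n)}$ digits.
To defeat an optimizer with a given polynomial budget, $\ell=O(\log n)$ random qubits suffice.

\subsection{Clifford Circuits}
A 2-design already produces a barren plateau \cite{mcclean}, but the order four in Corollary~\ref{cor:design} cannot be lowered.

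Suppose that the ansatz can realize every Clifford unitary, and that $U(\theta^*)$ is a uniformly random one. This is an exact 3-design \cite{webb}.
Let $H$ be the Pauli $Z$ operator on the first qubit, and let $\Pi_0=(I-H)/2$, so that $\ell=n-1$.
Then $v$ is uniform in the $-1$ eigenspace of the signed Pauli string $S=U(\theta^*)^\dagger HU(\theta^*)$.

If a Pauli string $P$ anticommutes with $S$, then $v^\dagger Pv=0$.
If it commutes with $S$, then $v^\dagger Pv\ne0$ almost surely.
Two sign queries distinguish these cases.
Testing the $2n$ single-qubit $X$ and $Z$ operators determines $S$ up to sign, and one more query determines the sign.
Every number tested is a value of $f$.
So $4n+1$ sign queries find a parameter with the minimum energy $-1$.
On this plateau, precision is indeed the only obstacle.

\subsection{Narrow Gorge Problem}
We now find where normalization stops helping. Let
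\begin{equation*}
U(\theta)=e^{-i\theta_mP_m/2}\cdots e^{-i\theta_1P_1/2},
\end{equation*}
where the $P_k$ are independent uniform non-identity Pauli strings with uniform signs. They are known to the optimizer.
Let $\Pi_0$ project the first $n-\ell$ qubits onto $|0\cdots0\rangle$, and take $H=I-\Pi_0$.
This is the global cost of a quantum autoencoder \cite{cerezo}, and $f(\theta^*)=0$.

The optimizer starts at a fixed point $\theta^{\rm init}$.
The coordinates of $\theta^*-\theta^{\rm init}$ are independent centered Gaussians of variance $s^2$, where
\begin{equation*}
ms^2=4\alpha n\ln2 .
\end{equation*}
The initial distance is therefore $(1+o(1))2\sqrt{\alpha n\ln2}$.

\begin{theorem}\label{thm:threshold}
Fix $\alpha>0$, $0<\varepsilon<1$ and $q>1$.
Suppose that $n\log^2n\le m\le n^q$, $\ell\le\varepsilon n$ and $\ell/\log n\to\infty$.
Each of the following holds with probability $1-o(1)$ as $n\to\infty$.
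\begin{enumerate}
\item If $\alpha<1-\varepsilon$, NGD with a given step size $\eta\in[n^{-q},1]$ reaches $f\le2\eta^2$ within $O(\sqrt n/\eta)$ steps. Gradient components accurate to $2^{-2n}$ suffice.
\item If $\alpha<1-\varepsilon$, GD with exact gradients and learning rate at most $n^q$ keeps $f\ge1-o(1)$ for $2^{\alpha n-o(n)}$ steps.
\item If $\alpha>1$, any given optimizer that makes at most $2^{c\ell}$ sign queries ends with $f\ge1-2^{\ell-n}-2^{-n/3}$. Here $c>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

When $\ell=o(n)$, the constant $\varepsilon$ is arbitrary, so the threshold is exactly $\alpha=1$.

\begin{proof}[Proof of 1) and 2)]
We show that, near the path of NGD, the landscape is the product narrow gorge of \cite{cerezo} plus a smaller term.
Fix $\theta^*$ and $\chi$, and put $\delta=\theta-\theta^*$. Then
\begin{equation*}
U(\theta)U(\theta^*)^\dagger=e^{-i\delta_mP'_m/2}\cdots e^{-i\delta_1P'_1/2},
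\end{equation*}
where $P'_k$ is $P_k$ conjugated by a unitary that depends only on $P_{k+1},\dots,P_m$ and $\theta^*$.
Expand this product as $\sum_Sc_S(\delta)P'_S$, where $S$ runs over the subsets of $\{1,\dots,m\}$ and $P'_S$ is the ordered product. This gives
\begin{gather*}
f=1-\|\kappa(\delta)\chi+w(\delta)\|^2,\\
\kappa(\delta)=\prod_k\cos\frac{\delta_k}{2},\qquad
w(\delta)=\sum_{S\ne\emptyset}c_S(\delta)\Pi_0P'_S\chi .
\end{gather*}

Given the later strings, $\E P'_k=0$ and
$\E P'_kXP'_k=(D\tr(X)I-X)/(D^2-1)$.
Average over $P_1,P_2,\dots$ in this order.
The vectors $\Pi_0P'_S\chi$ are then seen to be orthogonal in expectation, with mean squared norm at most $2r/D$ for $S\ne\emptyset$.
Also $\sum_S|\partial^\beta c_S|^2\le1$ for every multi-index $\beta$.
Hence $\E\|\partial^\beta w(\delta)\|\le\sqrt{2r/D}$, and summing the Taylor series gives
\begin{equation}\label{eq:cube}
\E\sup_{\|h\|_\infty\le1/m}\|w(\delta+h)\|\le e\sqrt{2r/D}.
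\end{equation}
The same bound holds for each $\partial_kw$.

Consider the ideal NGD iterates $\delta^0,\delta^1,\dots$ for the function $1-\kappa^2$, with the same start. Their direction is
\begin{equation*}
\hat g^{\,\rm id}(\delta)=\tan(\delta/2)/\|\tan(\delta/2)\|,
\end{equation*}
with the tangent taken coordinatewise.
With probability $1-o(1)$, we have $\|\delta^0\|_\infty=o(1)$ and $\kappa(\delta^0)^2=2^{-\alpha n+o(n)}$.
While $\|\delta^t\|>2\eta$, a step multiplies each coordinate by a number in $[0,1-0.9\eta/\|\delta^t\|]$.
So the norm falls by at least $0.9\eta$ per step, and $\kappa$ increases.
The first time $T$ with $\|\delta^T\|\le2\eta$ is therefore $O(\sqrt n/\eta)$.

The ideal iterates do not depend on the strings $P_k$.
Put $\Delta=1-\varepsilon-\alpha>0$.
By \eqref{eq:cube}, Markov's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:w}
\|w\|,\ \|\partial_kw\|\le2^{-\Delta n/5}\kappa
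\end{equation}
on all the cubes of half-width $1/m$ around $\delta^0,\dots,\delta^T$.
There, each component of $\nabla f$ differs from that of $\nabla(1-\kappa^2)=\kappa^2\tan(\delta/2)$ by $O(2^{-\Delta n/5}\kappa^2)$.
An error of $2^{-2n}$ is absorbed in this bound.

For $t<T$, consider the ball of radius $\min(1/m,\eta)$ around $\delta^t$.
In it $\|\tan(\delta/2)\|\ge\|\delta^t\|/4\ge\eta/2$.
Hence the true direction is within $2^{-\Delta n/6}$ of $\hat g^{\,\rm id}$, and $\hat g^{\,\rm id}$ is $3/\|\delta^t\|$-Lipschitz.
Each error is subsequently amplified by at most
\begin{equation*}
\prod_{t<T}\Big(1+\frac{3\eta}{\|\delta^t\|}\Big)\le\prod_{j<T}\Big(1+\frac{3}{2+0.9j}\Big)=O(T^4).
\end{equation*}
By induction, the true iterates stay within $O(T^52^{-\Delta n/6})$ of the ideal ones, and in particular inside these balls.
At time $T$ we obtain $f\le\|\delta^T\|^2/4+2^{-\Omega(n)}\le2\eta^2$.

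For 2), Eq.~\eqref{eq:w} shows that both $1-f$ and $\|\nabla f\|$ are at most $2^{-\alpha n+o(n)}$ on the first cube.
GD needs $2^{\alpha n-o(n)}$ steps to leave that cube.
\end{proof}

\begin{proof}[Proof of 3)]
We show that the problem is hidden for most choices of the strings.
Fix $p\le4$, and regard a matrix on $(\C^D)^{\otimes p}$ as a tensor with $p$ row and $p$ column indices.
We use the classical decomposition into traceless tensors \cite{koike}, and derive the estimates that we need.

A \emph{contraction} sums one row index against one column index.
Let $\mathcal T_j$ be the space of tensors with $j$ indices of each kind whose contractions all vanish.
For a matching $\tau$ of $p-j$ row indices with $p-j$ column indices, let $\iota_\tau$ insert $I/\sqrt D$ at each matched pair.
This map is an isometry on $\mathcal T_j$ and commutes with unitary conjugation.
Put $\mathcal G_j=\sum_\tau\iota_\tau\mathcal T_j$.
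By induction on $p$, the spaces $\mathcal G_0,\dots,\mathcal G_p$ span all tensors.

In $\langle\iota_\tau X,\iota_{\tau'}X'\rangle$, the inserted identities form paths and closed loops.
The product vanishes if a path joins two indices of $X$, or two of $X'$, and this must happen when $j\ne j'$.
If $j=j'$ but $\tau\ne\tau'$, there are at most $p-j-1$ loops, so its modulus is at most $\|X\|_F\|X'\|_F/D$.
Thus the $\mathcal G_j$ are orthogonal, and the summands of each are nearly orthogonal.

Let $X$ be a tensor product of small matrices, possibly with its row indices permuted.
All its iterated contractions have Frobenius norm at most one.
Its component $X_j$ in $\mathcal G_j$ therefore satisfies
\begin{equation}\label{eq:component}
\|X_j\|_F=O(D^{-(p-j)/2}).
\end{equation}

Conjugation by $e^{i\theta P/2}$ acts on tensors as $e^{i\theta J_P/2}$.
Here $J_P$ is the sum of $P$ over the row indices, minus the sum of $\bar P$ over the column indices, and $\|J_P\|\le8$.
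For a uniform string,
\begin{equation*}
\E\,P\otimes P=\frac{D\mathsf S-I}{D^2-1},\qquad
\E\,P\otimes\bar P=\frac{D\mathsf C-I}{D^2-1},
\end{equation*}
where $\mathsf S$ swaps the two indices, and $\mathsf C$ contracts them and inserts $I$.
Since $\mathsf C$ vanishes on $\mathcal T_j$, we have $\E J_P^2=2j+O(1/D)$ on $\mathcal T_j$, and hence on $\mathcal G_j$.

Averaging over $\theta^*_k$ applies $e^{-s^2J_{P_k}^2/8}$, followed by a unitary that preserves each $\mathcal G_j$.
For fixed $X\in\mathcal G_j$,
\begin{equation*}
\E_P\|e^{-s^2J_P^2/8}X\|_F^2\le\Big(1-\frac{js^2}{2}+O\Big(s^4+\frac{s^2}{D}\Big)\Big)\|X\|_F^2 .
\end{equation*}
Let $W=\E_{\theta^*}\Sigma^{\otimes p}$.
It is obtained from $D^p(\Pi_0/r)^{\otimes p}$ by $m$ such steps with independent strings, and $\Pi_0/r$ is small.
Since $s=o(1)$ and $ms^2/2=2\alpha\ln D$, Eq.~\eqref{eq:component} gives
\begin{equation*}
\E\|W_j\|_F\le D^{p-(p-j)/2-\alpha j+o(1)}\qquad(j\ge1).
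\end{equation*}

The component $W_0$ is the Haar average, because $\mathcal G_0$ is exactly the space of invariant tensors.
A moment in Definition~\ref{def:hidden} is the inner product of $W$ with a tensor that satisfies \eqref{eq:component}.
Simultaneously for all small matrices, it thus differs from its Haar value by at most
\begin{equation*}
O\Big(\sum_{j\ge1}D^{-(p-j)/2}\|W_j\|_F\Big).
\end{equation*}
The expectation of this bound over the strings is at most
$\sum_{j=1}^pD^{(1-\alpha)j+o(1)}=D^{1-\alpha+o(1)}$.
By Markov's inequality and Lemma~\ref{lem:haar}, with probability $1-o(1)$ the problem is $\mu$-hidden with
$\mu=O(2^{-\ell})+D^{-(\alpha-1)/2}$.
Theorem~\ref{thm:main} completes the proof, since $\tr H/D=1-2^{\ell-n}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For planted problems on accurate 4-designs, the barren plateau remains an obstacle when shot noise is removed.
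Neither normalization nor any use of past gradients avoids reading $2^{\Omega(\ell)}$ digits.
Normalization is nevertheless useful.
In the narrow gorge of random Pauli circuits with $\log n\ll\ell\ll n$, NGD crosses an exponentially flat region, up to the same threshold at which all optimizers fail.

The results have three limits.
The lower bound uses the randomness of the input state, and says nothing when $\ell=0$; its exponent has not been optimized.
It concerns digits of expectation values, and not algorithms that process individual measurement outcomes or several copies of the input.
Finally, the success of NGD assumes $O(n)$ correct digits per component, as in a classical simulation, and is not a claim about the number of shots.

\end{document}
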